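# When can an event-triggered observer stay silent? Tight competitive bounds for single-output linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Luenberger observer that receives raw output samples through a zero-order hold, when the output derivative is bounded by $M$. We compare the number of transmissions of a deterministic triggering rule with the least number that keeps the network-induced estimation error below $\nu$ on the same trajectory. The rule is allowed an error $K\nu$, where $K$ is fixed and exceeds a constant determined by the observer. For single-output plants with nonzero transfer function and observer gain, the best worst-case ratio of the two numbers is of order $(M/\nu)^{1/4}\sqrt{\ln(M/\nu)}$ as $M/\nu\to\infty$. The upper bound is attained, with a dwell-time, by a sensor that has no copy of the observer. The lower bound holds even if the sensor knows the estimation error. Our sensor eventually stops transmitting whenever some finite schedule achieves accuracy $\nu$. For large $M/\nu$, this is impossible for rules that see only the magnitude of the sampling error, if the plant has relative degree one. It is also impossible for every rule when two or more outputs are sent together, if the plant is right invertible and the observer gain has full column rank.

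## I. Introduction

When measurements reach an observer over a network, the sensor has to decide which of them are worth sending. One family of event-triggered schemes bases this decision on a replica of the remote estimator, see, e.g., [2]. A lighter option is to compare the current output with the last transmitted one, using an absolute threshold [3] or an integral criterion [4]. Petri, Postoyan, Astolfi, Nešić and Heemels [1] take the lighter option and, in the spirit of [5], enlarge the threshold by a filtered version of the squared sampling error. They prove practical stability and, under a bound on the output derivative, a dwell-time. A nonlinear and decentralized extension is given in [6].

An attractive feature of that design is that the sensor falls silent once the sampling error stays small [1, Lemma 1]. Silence is affordable in many other situations, however. The observer attenuates fast oscillations, so one well-timed sample can serve forever even though the sampling error remains large. This raises three questions. Can a sensor fall silent whenever silence is possible? More generally, how close can it come to the number of transmissions that the observer needs on the trajectory at hand? Does the lack of an observer copy matter for this purpose?

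Optimal causal sampling has been characterized for certain stochastic sources [7], [8]. A comparison on each trajectory belongs instead to competitive analysis, where it is customary to give the online algorithm some slack [9]. Yi and Zhang [10] and Bienkowski and Schmid [11] obtain competitive trackers for pointwise errors and for accumulated nonnegative penalties, respectively. Their sender chooses the transmitted value, whereas the sensor in [1] chooses only the time. The sparsity theorem for integrate-and-fire sampling in [12] involves a signed integrated error, but it concerns the $\ell_1$-norm of spike trains.

The closest work we know is by Usami [13]. There, updates must equal the current observation, and no finite ratio exists for a pointwise error in discrete time at equal tolerances. For a pointwise error, slack removes the difficulty: an absolute threshold $3\nu$ fires at most once between two updates of any schedule with error $\nu$. The estimation error is a signed, filtered quantity, so a schedule can use errors of one sign to cancel errors of the other. We show that no fixed slack then yields a ratio independent of $M/\nu$.

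Our main result determines the order of the optimal ratio for one output, deterministic rules and a sufficiently large fixed slack. It is $(M/\nu)^{1/4}\sqrt{\ln(M/\nu)}$ whenever the transfer function and the observer gain are nonzero. The rule attaining it uses a fixed number of scalar variables, whatever the plant order. Thus a copy of the observer can improve this ratio by at most a constant factor. We also identify two features that do prevent eventual silence, under the rank conditions stated below: ignoring the sign of the sampling error, and sending several outputs together.

Sections II and III fix the notation and the problem. Section IV describes the rule, and Section V contains the upper and lower bounds. Section VI returns to the battery model of [1], and Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $L^\dagger$ for the pseudo-inverse of $L$, and $\ln^+s:=\ln\max\{1,s\}$. A time unit is fixed throughout. Let
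$$\Phi_s[f](t):=\int_s^t \mathrm e^{-(t-r)}f(r)\,dr .$$
If $Y$ is locally Lipschitz and $Y(s)=0$, integration by parts gives
$$\Phi_s[\dot Y]=Y-\Phi_s[Y]. \tag{1}$$

A *schedule* is a locally finite set $\mathcal T\subset[0,\infty)$ containing $0$. Applied to a continuous signal $y$, it produces the held signal $\bar y(t):=y(\max(\mathcal T\cap[0,t]))$ and the *filtered error* $z:=\Phi_0[y-\bar y]$. Equivalently,
$$\dot z=-z+y-\bar y,\qquad z(0)=0. \tag{2}$$
Integrating (2) yields
$$\Big|\int_s^t(y-\bar y)\Big|\le(2+t-s)\max_{[s,t]}|z|. \tag{3}$$

## III. Problem statement

As in [1], the plant and the observer are
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad \dot{\hat x}=A\hat x+Bu+L(\bar y-C\hat x),$$
where $y\in\mathbb R^{n_y}$, the input is measurable and locally essentially bounded, and $F:=A-LC$ is Hurwitz. With the sampling error $e:=\bar y-y$, the estimation error $\xi:=x-\hat x$ decomposes as
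$$\xi(t)=\mathrm e^{Ft}\xi(0)+\zeta(t),\qquad \dot\zeta=F\zeta-Le,\qquad\zeta(0)=0 .$$
Only $\zeta$ is caused by the network. A schedule is *$\nu$-accurate* on an interval if $|\zeta|\le\nu$ there; the default interval is $[0,\infty)$.

A trajectory is *admissible* if $|CAx+CBu|\le M$ almost everywhere, which is the condition of [1, Theorem 2]. Let $N^*(T)\ge1$ be the least number of transmissions in $[0,T]$ over all schedules that are $\nu$-accurate on $[0,T]$ for this trajectory. It is finite, since fast periodic sampling is $\nu$-accurate.

A *rule* deterministically assigns a schedule $\mathcal T$ to each admissible trajectory, in such a way that $\mathcal T\cap[0,t]$ depends only on $x(0)$, $\hat x(0)$ and $u|_{[0,t]}$. A rule may therefore know $x$, $\hat x$ and $\xi$. We write $N(T)$ for its number of transmissions in $[0,T]$, and we call it $K\nu$-accurate if all its schedules are.

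**Definition 1.** A rule is *$(K,\rho)$-competitive* if it is $K\nu$-accurate and, for some constant $N_0$, satisfies $N(T)\le\rho N^*(T)+N_0$ for all admissible trajectories and all $T$. □

A competitive rule transmits finitely often on every admissible trajectory that has a finite $\nu$-accurate schedule. Our goal is to find the smallest achievable $\rho$.

**Assumption 1.** The matrix $L$ has full column rank. □

**Assumption 2.** The rational matrix $C(sI-A)^{-1}B$ has full row rank. □

For one output, these say that the gain and the transfer function are nonzero. Assumption 1 holds throughout. Assumption 2 is needed only for lower bounds.

The next lemma shows that the filter (2) can stand in for a copy of the observer. Define
$$\kappa_1:=\|L\|+\int_0^\infty\|\mathrm e^{Ft}(F+I)L\|\,dt,\qquad \kappa_2:=\|L^\dagger\|\,(1+\|F+I\|).$$

**Lemma 1.** *For every schedule and every $T$, we have $\max_{[0,T]}|\zeta|\le\kappa_1\max_{[0,T]}|z|$ and $\max_{[0,T]}|z|\le\kappa_2\max_{[0,T]}|\zeta|$.* □

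**Proof:** The variable $\omega:=\zeta-Lz$ satisfies $\omega(0)=0$ and
$$\dot\omega=F\omega+(F+I)Lz=-\omega+(F+I)\zeta .$$
The first expression, with $\zeta=Lz+\omega$, gives the first bound. The second, with $z=L^\dagger(\zeta-\omega)$, gives the other. ∎

## IV. Triggering rule

In this section $n_y=1$.

### A. The magnitude of the sampling error is not enough

The sensor in [1] runs $\dot\eta=-c_1\eta+c_2|e|^2$, with the reset $\eta^+=c_3\eta$, and transmits when
$$\gamma|e|^2\ge\sigma c_1\eta+\varepsilon. \tag{4}$$
Call a rule *sign-blind* if its decision at time $t$ depends only on its earlier transmission times and on $|e|$ over $[0,t)$. Transmitting as soon as (4) holds is an example.

**Proposition 1.** *Suppose that $CB\neq0$ and $M/\nu\ge5\kappa_1\kappa_2^2K^2$. There is an admissible trajectory for which the schedule $\{0\}$ is $\nu$-accurate, but on which every $K\nu$-accurate sign-blind rule transmits infinitely often.* □

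**Proof:** Any $M$-Lipschitz function $y$ with $y(0)=0$ is an admissible output: take $x(0)=0$ and $u=(CB)^\dagger(\dot y-CAx)$. Choose
$$y(t)=a\sin(Mt/a),\qquad a:=\sqrt{M\nu/(2\kappa_1)}. \tag{5}$$
The integral $\int_0^ty$ lies in $[0,2a^2/M]$. By (1), the schedule $\{0\}$ gives $|z|\le\nu/\kappa_1$, so it is $\nu$-accurate.

Suppose that the rule transmits for the last time at $t'$. After $t'$, replace $y$ by $y(t')+|y-y(t')|$. This output is admissible and produces the same $|e|$, so the rule remains silent. The mean of $|y-y(t')|$ over a period is at least $2a/\pi$. Hence (3) gives $\sup|z|\ge2a/\pi>\kappa_2K\nu$ for the modified output, contradicting Lemma 1. ∎

### B. A signed filter with a one-sided dynamic threshold

From here to the end of Section V-B, the output is measured in units of $\kappa_2\nu$. Then $|\dot y|\le R:=M/(\kappa_2\nu)$, and every $\nu$-accurate schedule has filtered error at most $1$. We assume $R\ge9$ and set
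$$\ell:=\ln R,\qquad H:=R^{1/4}/\sqrt\ell\in[1,\sqrt R],\qquad \bar N:=\lceil13000\,\ell^3\rceil .$$

The sensor transmits at time $0$ and runs (2), which is never reset. Its subsequent operation is divided into *phases*, made of steps of two kinds. Below, $t_0$ is the starting time of the current phase and $t_1$ that of the current step.

*Hold step.* This step starts with $|z|\le2$ and looks for a sample that can be kept for a long time. Let $v$ be the mean of $y$ over $[t_0,t_1]$, with $v:=y(t_0)$ if $t_1=t_0$. At $t_1$, the sensor transmits if $|e|\ge1$. Afterwards it transmits whenever
$$|\bar y-v|\ge2\quad\text{and}\quad|y-v|\le\tfrac12|\bar y-v|. \tag{6}$$
The step ends when $|z|=18$.

*Recovery step with cap $\bar\delta\in[1,\sqrt R]$.* This step starts with $|z|>2$ and moves $\bar y$ only in the direction that reduces $|z|$. Let $\varsigma:=\operatorname{sign}z(t_1)$ and $q:=R^{|z|-|z(t_1)|}$. A threshold $\delta$ is initialized at $1$ and obeys
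$$\begin{aligned}
&\dot\delta=-q\,\delta(\delta-1)&&\text{while }\varsigma(y-\bar y)<\delta,\\
&\delta^+=\min\{2\delta,\bar\delta\},\quad\bar y^+=y&&\text{when }\varsigma(y-\bar y)\ge\delta .
\end{aligned} \tag{7}$$
Each jump is a transmission, and $1\le\delta\le\bar\delta$ throughout. The step ends when $|z|=2$.

*Phase.* Starting with a hold step, the sensor alternates hold steps and recovery steps with cap $\sqrt R$. Immediately after the $\bar N$-th transmission of the phase, it abandons the current step. If $|z|>2$, it performs one *final* recovery step with cap $H$. A new phase then begins.

Besides $\bar y$ and a few flags, the sensor stores $z$, $\delta$, $v$, $z(t_1)$, the age of the phase, the integral of $y$ over the phase, and a counter. The model enters only through the unit $\kappa_2\nu$.

## V. Main results

### A. Accuracy and dwell-time

**Theorem 1.** *Let $n_y=1$, $L\ne0$ and $M\ge9\kappa_2\nu$. On every admissible trajectory, the rule of Section IV-B is defined for all $t\ge0$, has dwell-time $\kappa_2\nu/M$, and ensures*
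$$|\xi(t)-\mathrm e^{Ft}\xi(0)|\le K_0\nu,\qquad K_0:=22\kappa_1\kappa_2 . \qquad □$$

**Proof:** Every transmission after time $0$ requires $|e|\ge1$ and resets $e$ to $0$. This gives the dwell-time $1/R$. On a bounded time interval there are therefore finitely many phases, and $z$ is Lipschitz. A completed step that is not a final recovery changes $|z|$ by at least $16$. Thus the steps do not accumulate either.

Consider a recovery step, with $\varsigma=1$ by symmetry. Along flows, $z\ge2$ and $y-\bar y\le\delta$, so $\dot z\le\delta-2$ and
$$\dot q\le\ell q(\delta-1)-\ell q,\qquad \tfrac{d}{dt}\ln\delta=-q(\delta-1). \tag{8}$$
The function $U:=q/\ell+\ln\delta$ therefore satisfies $\dot U\le-q$ along flows. It increases by at most $\ln2$ at a jump.

Recall that $q(t_1)=1$. Suppose that $q(t)=R^2$, and let $s<t$ be the last time at which $q=R$. Then
$$U(t)-U(s)\le-R(t-s)+\big(1+R(t-s)\big)\ln2\le1 .$$
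Since $0\le\ln\delta\le\ell$, this gives $R^2\le R+\ell(1+\ell)$, which is false for $R\ge9$. Hence $|z|<|z(t_1)|+2$ during a recovery step.

It follows that $|z|\le18$ in hold steps, $|z|<20$ in non-final recovery steps, and $|z|<22$ in final ones. Lemma 1 completes the proof. ∎

### B. Number of transmissions

**Theorem 2.** *There is an absolute constant $c_0$ such that, under the conditions of Theorem 1, the rule of Section IV-B satisfies*
$$N(T)\le c_0R^{1/4}\sqrt{\ln R}\;N^*(T)$$
*for every admissible trajectory and every $T\ge0$, where $R=M/(\kappa_2\nu)$.* □

Fix $T$ and a schedule attaining $N^*(T)$, called the *benchmark*. Its signals carry a star, so $|z^*|\le1$. All times below lie in $[0,T]$. We first note that
$$|y-\bar y^*|\le3\sqrt R\le R. \tag{9}$$
Indeed, if $|y-\bar y^*|=E$ at time $t$, the benchmark did not transmit in $(t-E/R,t]$. Applying (3) to that interval gives $E^2/(2R)\le2+E/R$, whence (9).

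The proof of Theorem 2 rests on two lemmas.

**Lemma 2.** *Consider an initial portion $[t_1,t_2]$ of a recovery step with cap $\bar\delta$, containing $N$ transmissions. Suppose that the benchmark transmits $m$ times in $(t_1,t_2]$. Set $h:=0$ if $m=0$ and $h:=\bar\delta$ otherwise, and let $p:=345\ell+6h$. Then*
$$N\le(m+1)\big(12p\ell+24\sqrt R/\bar\delta\big)+1 . \qquad □$$

**Proof:** Take $\varsigma=1$ and let $\beta:=\bar y-\bar y^*$. Integrals are over $[t_1,t_2]$ unless indicated otherwise.

*Step 1: a weighted bound on $|\beta|$.* The function $\ln\delta$ starts at $0$, stays nonnegative, and jumps by at most $\ln2$. With (8) and $q(t_1)=1$, this gives successively
$$\int q(\delta-1)\le N,\qquad\int q\le N+1,\qquad\int\max\{\dot q,0\}\le\ell N. \tag{10}$$

Between benchmark transmissions, $\beta$ is nondecreasing. A benchmark transmission resets it to $\bar y-y\ge-\bar\delta$. Hence there is $t'\in[t_1,t_2]$ such that $\beta<-h$ before $t'$ and $\beta\ge-h$ after $t'$.

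The difference $D:=z-z^*$ satisfies $|D|\le23$ and $\beta=-\dot D-D$. Define $Z:=D-D(t')$ before $t'$ and $Z:=D(t')-D$ after $t'$. This function is Lipschitz, with $|Z|\le46$. Since $|\beta|=-\beta$ before $t'$ and $|\beta|\le\beta+2h$ after, we have $|\beta|\le\dot Z+23+2h$ almost everywhere. Integration by parts and (10) give
$$\int q\dot Z=\big[q(Z-46)\big]_{t_1}^{t_2}+\int\dot q\,(46-Z)\le92(1+\ell N).$$
Consequently,
$$\int q|\beta|\le92(1+\ell N)+(23+2h)(N+1)\le\frac p3(N+1). \tag{11}$$

*Step 2: counting.* Split $[t_1,t_2]$ at the benchmark transmissions into $m+1$ intervals on which $\bar y^*$ is constant. Let $I$ be one of them, and set aside the first transmission of the step in $I$. From then on, $\bar y$ is a value taken by $y$ on $I$. By (9), $\beta$ is then nondecreasing within $[-3\sqrt R,3\sqrt R]$, and each transmission raises it by at least $\delta$. Classify the remaining transmissions in $I$ by the values just before the jump.

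(a) $2\delta>\bar\delta$. There are at most $12\sqrt R/\bar\delta$ of these.

(b) $|\beta|/p<2\delta\le\bar\delta$. Each raises $\beta$ by at least $\max\{1,|\beta|/(2p)\}$. Thus $|\beta|$ shrinks geometrically while $\beta\le-1$ and grows geometrically while $\beta\ge1$. As $|\beta|\le R$, at most $2p\ell+1$ of these transmissions have $\beta\le-1$, at most two have $|\beta|<1$, and at most $3p\ell$ have $\beta\ge1$.

(c) $2\delta\le\min\{\bar\delta,|\beta|/p\}$. To count these, consider
$$\psi:=\ln^+\big(|\beta|/(p\delta)\big)\in[0,\ell].$$
Along flows, $\psi$ increases only when $\delta\le|\beta|/p$, so (8) gives $\dot\psi\le q|\beta|/p$. At a jump, update $\delta$ first and $\beta$ second. The update of $\delta$ never increases $\psi$, and in case (c) it lowers $\psi$ by exactly $\ln2$. The updates of $\beta$ increase $\psi$ by at most $\ell$ in total, because $\ln^+|\beta|$ first decreases and then increases within $[0,\ell]$. The number of transmissions of type (c) is thus at most
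$$\frac1{\ln2}\Big(2\ell+\frac1p\int_Iq|\beta|\Big)\le3\ell+\frac3{2p}\int_Iq|\beta| .$$

Adding these counts, summing over the intervals and using (11), we obtain
$$N\le(m+1)\big(6p\ell+12\sqrt R/\bar\delta\big)+\tfrac12(N+1),$$
which is the claim. ∎

**Lemma 3.** *If a phase starts at $t_0$ and the benchmark does not transmit in $(t_0,t_2]$, then the phase contains fewer than $\bar N$ transmissions up to time $t_2$.* □

**Proof:** Follow the phase until $t_2$ or its $\bar N$-th transmission, whichever comes first. Consider a hold step starting at $t_1=t_0+s$ with $s>0$. By (3), $|v-\bar y^*|\le1+2/s$. Moreover,
$$|\Phi_{t_1}[y-\bar y^*](t)|=|z^*(t)-\mathrm e^{-(t-t_1)}z^*(t_1)|\le2.$$
Therefore, provided that $t-t_1\le s$ or $s\ge1$,
$$|\Phi_{t_1}[y-v](t)|\le2+(1+2/s)\min\{1,t-t_1\}\le5. \tag{12}$$

The times of the step at which $|\bar y-v|\ge2$ form an initial interval, possibly empty. We have $|e|<1$ after the decision at $t_1$. By (6) and continuity, on that interval $y-v$ and $\bar y-v$ have the same constant sign, and $|\bar y-v|\le2|y-v|$. So $|\Phi_{t_1}[\bar y-v]|\le10$ there, as long as (12) applies. This bound persists afterwards, since then $|\bar y-v|<2$. Hence, as long as (12) applies,
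$$|z|\le|z(t_1)|+|\Phi_{t_1}[y-v]|+|\Phi_{t_1}[\bar y-v]|\le17 .$$
Thus a hold step that reaches $|z|=18$ has $s<1$ and at least doubles the age of the phase.

The first hold step cannot reach $|z|=18$ within time $1/R$, since $|e|\le2$ during that time. There are therefore at most $\log_2R+3\le3\ell$ hold steps, and at most as many recovery steps.

By (9), $|\bar y-v|\le7\sqrt R$ after the initial decision of a hold step. Each transmission due to (6) halves this distance, so the step contains at most $1+\log_2(7\sqrt R)\le3\ell$ transmissions. By Lemma 2 with $m=0$ and $\bar\delta=\sqrt R$, a recovery step contains at most $4140\ell^2+25$. The total is at most $3\ell(3\ell+4140\ell^2+25)<\bar N$. ∎

**Proof of Theorem 2:** Let $m_i$ be the number of benchmark transmissions during phase $i$ up to time $T$, excluding the starting instant of the phase. Then $\sum_im_i\le N^*(T)-1$. By Lemma 3, every completed phase has $m_i\ge1$, so $\sum_i(m_i+1)\le2N^*(T)$.

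Apply Lemma 2 to the final recovery step. It shows that phase $i$ contains at most
$$\bar N+1+(m_i+1)\big(4140\ell^2+72H\ell+24\sqrt R/H\big)$$
transmissions. Finally, $H\ell=\sqrt R/H=R^{1/4}\sqrt\ell$, and $\ell^3$ is at most a constant multiple of this quantity for $R\ge9$. ∎

### C. A matching lower bound

We first show that arbitrary Lipschitz signals can be used against a rule, whatever the relative degree of the plant. In this subsection and the next, the output is measured in units of $\nu/(8\kappa_1)$, and
$$S:=8\kappa_1M/\nu,\qquad K':=8\kappa_1\kappa_2K+1 .$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix a $K\nu$-accurate rule. To each $S$-Lipschitz $w:[0,\infty)\to\mathbb R^{n_y}$ with $w(0)=0$ one can associate an admissible trajectory such that:*

*(i) the transmissions of the rule in $[0,t]$ depend only on $w|_{[0,t]}$;*

*(ii) the schedule of the rule, applied to $w$, has filtered error at most $K'$;*

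*(iii) every schedule whose filtered error on $w$ is at most $7$ is $\nu$-accurate for the trajectory.* □

**Proof:** Extend $w$ by zero to negative times. Let $y$ be its convolution with a fixed smooth probability density supported in $[0,1/(2S)]$. Then $y$ is smooth and $S$-Lipschitz, vanishes for $t\le0$, and satisfies $|y-w|\le1/2$.

The transfer matrix has a rational right inverse, which is the sum of a polynomial and a strictly proper part. Applying it to $y$ with zero initial conditions gives an input that depends causally on $w$ and produces $y$ from $x(0)=0$. With $\hat x(0)=0$, this proves (i).

Under any schedule, the sampling errors of $y$ and $w$ differ by at most $1$, and so do their filtered errors. Lemma 1 now gives (ii) and (iii). ∎

**Theorem 3.** *Let $n_y=1$ and let Assumptions 1 and 2 hold. There is $c>0$, depending only on $F$ and $L$, such that for every $K\ge1$ and all sufficiently large $M/\nu$, every $(K,\rho)$-competitive rule satisfies*
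$$\rho\ge\frac cK\,(M/\nu)^{1/4}\sqrt{\ln(M/\nu)} . \qquad □$$

The idea is that a rising output builds up error under every schedule. A schedule that knows the future can cancel this error by holding a peak during a subsequent pause. A rule must pay for peak after peak, because the pause comes right after the first one it misses.

**Proof:** Let $n:=\lceil S^{1/4}\sqrt{\ln S}\rceil$ and $J:=\lfloor\frac18\log_2S\rfloor$. For large $S$, we have $J\ge1$, $3\le n\le\sqrt S\le n^2$ and $2^J\le n$.

Using Lemma 4(i), we construct $w$ in rounds while observing the rule. We also construct a comparison schedule, whose signals carry a star. Each round starts with $\bar w\le w$ and $z^*=0$, and the comparison schedule transmits at that time. A round has three parts.

*Climb.* The signal rises along $J$ consecutive linear ramps. Ramp $j$ has duration $d_j:=2^{J-j}/\sqrt S$ and height $1/(Jd_j)$, so its slope is at most $S$. The climb lasts at most $n/\sqrt S\le1$. Since the heights double, the integral of $w-\bar w^*$ over the climb lies in $[1/2,2]$.

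Suppose that the rule transmits $W_j$ times in the interior of ramp $j$. The integral of $w-\bar w$ over that ramp is then at least $1/(2J(W_j+1))$, which is the value for equally spaced samples. By convexity,
$$\int_{\rm climb}(w-\bar w)\ge\frac{J}{2(J+\sum_jW_j)} . \tag{13}$$

*Probes.* Probes come in blocks of $n$, and the comparison schedule transmits at the start of each block. In block $k=1,2,\dots$ of the round, a probe consists of a rise by $h_k:=\sqrt S/(kn)$ and a fall by $h_k$, both at speed $S$. The probe is *caught* if the rule transmits during it, its starting instant excluded. In that case, $w$ rises again by $h_k$ at speed $S$ and the next probe begins. Otherwise the probe is *missed*, and the probing stops.

Block $k$ lasts at most $3/(k\sqrt S)$. During it, $w$ lies between its initial value and that value plus $\sqrt S/k$. The block thus adds at most $3/k^2$ to the integral of the positive part of $w-\bar w^*$. Hence $z^*\le2+\sum_k3/k^2<7$.

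The value $\bar w$ never exceeds the running maximum of $w$ in the round. A caught probe and the rise that follows it therefore contribute at least $-h_k^2/S$ to $\int(w-\bar w)$. A missed probe contributes a nonnegative amount. Thus
$$\int_{\rm probes}(w-\bar w)\ge-\sum_{k\ge1}\frac1{k^2n}\ge-\frac2n . \tag{14}$$

*Pause.* Suppose that a probe is missed in block $k$. The comparison schedule transmits at its peak. Before that peak, $w-\bar w^*\ge0$ throughout the round. The probe ends at most $2+\ln k$ after the start of the round, so during its fall
$$z^*\ge\frac{1}{2\mathrm e^2k}-\frac{1}{2k^2n^2}>0 .$$
We then keep $w$ constant until $z^*=0$, which ends the round. As $\dot z^*\le-h_k$, the pause lasts at most $7kn/\sqrt S$. Throughout the pause, $\bar w\le w$.

Such a round lasts at most $11kn/\sqrt S$ and costs the comparison schedule $k+2$ transmissions. In all cases $0\le z^*\le7$, so that schedule is $\nu$-accurate by Lemma 4(iii).

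If the probing in some round never stops, it fills the remaining time axis, because $\sum_k1/k=\infty$. Each block then costs the rule at least $n$ transmissions and the comparison schedule one. Hence $\rho\ge n$.

Otherwise there are infinitely many rounds, each lasting at least $1/\sqrt S$. Let $T$ be the end of round $r$. Let $G$ be the total number of blocks so far, and $W$ the sum of all the $W_j$ so far. Then
$$N^*(T)\le G+2r,\qquad N(T)\ge W+n(G-r).$$
If $G\ge2r$, then $N(T)\ge n(G+2r)/4$.

Suppose instead that $G<2r$, and take $r\ge\sqrt S/n$. Sum (13) and (14) over the rounds, and use convexity, (3) and Lemma 4(ii). This gives
$$\frac{Jr^2}{2(Jr+W)}\le\frac{2r}n+K'\Big(2+\frac{22rn}{\sqrt S}\Big)\le\frac{26K'rn}{\sqrt S}.$$
Since $J\sqrt S/n^2\to1/(8\ln2)$ and $J/n\to0$ as $S\to\infty$, for large $S$ we get
$$W\ge r\Big(\frac{J\sqrt S}{52K'n}-J\Big)\ge\frac{rn}{300K'} .$$

In both cases, $N(T)\ge n(G+2r)/(1200K')$. Letting $r\to\infty$ in Definition 1 yields $\rho\ge n/(1200K')$, which proves the theorem. ∎

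Theorems 1–3 combine into the announced result.

**Corollary 1.** *Let $n_y=1$, let Assumptions 1 and 2 hold, and fix $K\ge K_0$. As $M/\nu\to\infty$, the infimum of those $\rho$ for which a $(K,\rho)$-competitive rule exists is*
$$\Theta\big((M/\nu)^{1/4}\sqrt{\ln(M/\nu)}\big),$$
*with constants depending only on $F$, $L$ and $K$. The rule of Section IV-B attains this order.* □

### D. Several outputs

The hold step works because a scalar signal cannot oscillate about a value without passing through it. A vector signal can. The next proof adapts the missed-center argument of [13, Theorem 2]. Circular motion makes that argument work for continuous signals and any fixed slack.

**Theorem 4.** *Let $n_y\ge2$, let Assumptions 1 and 2 hold, and suppose that $\sqrt S\ge8K'$. For every $K\nu$-accurate rule, there is an admissible trajectory on which the rule transmits infinitely often, although a schedule with at most two transmissions is $\nu$-accurate. In particular, no rule is $(K,\rho)$-competitive for any finite $\rho$.* □

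**Proof:** We apply Lemma 4 to a signal in the plane of the first two coordinates, identified with $\mathbb C$. Let $a:=\sqrt S$ and $w(t):=St$ on $[0,1/a]$. Choose $P\in\{0,a/2\}$ at distance at least $a/4$ from the value that the rule holds at time $1/a$. From then on, $w$ travels at speed $S$ around the circle with center $P$ through $a$. On this part, $|\int_s^t(w-P)|\le2$ for all $s,t$.

Consider the schedule that transmits only at $0$ and when $w=P$. The initial segment contributes at most $1/2$ to its filtered error. By (1), the circle contributes at most $4$. This schedule is therefore $\nu$-accurate.

Every value held by the rule after time $1/a$ is at distance at least $a/4$ from $P$. By (3), any subsequent silent interval of length $\Delta$ satisfies $a\Delta/4-2\le K'(2+\Delta)$. Hence $\Delta\le32K'/a$. ∎

**Remark 1.** The obstruction comes from refreshing all outputs at once. If they can be sent separately, as in [6], run the rule of Section IV-B on each coordinate. The proof of Theorem 2 uses the accuracy of the benchmark only through $|z^*|\le1$, which holds coordinatewise. For $R\ge9$, we thus obtain accuracy $\sqrt{n_y}K_0\nu$ with at most $n_yc_0R^{1/4}\sqrt{\ln R}\,N^*(T)$ scalar transmissions. □

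## VI. Case study

The battery model of [1] has one output and a nonzero observer gain. After the known feedthrough and offset are removed, $CB=-1/C_{\rm cell}-\alpha_f/Q\ne0$. Here $C_{\rm cell}$ is the capacitance, $Q$ the capacity, and $\alpha_f>0$ the slope of the open-circuit voltage. Proposition 1 and Corollary 1 therefore apply to this linear model when the current is constrained only by $|\dot y|\le M$.

Take a current that produces the voltage ripple (5). Run (4) with $\eta(0)=0$ and with $c_3\in[0,1]$ and $\sigma c_2<\gamma$, as required in [1]. Along flows, $\dot\eta\le-c_1\eta+c_2(\sigma c_1\eta+\varepsilon)/\gamma$, which implies
$$|e|\le e_{\max}:=\sqrt{\varepsilon/(\gamma-\sigma c_2)}.$$
On a monotone half-period containing $j$ transmissions, the output moves by $2a\le(j+2)e_{\max}$. That sensor thus transmits at least $4(a/e_{\max}-1)$ times per period, forever. By Lemma 3, when $R\ge9$, the rule of Section IV-B transmits at most $\bar N=O(\ln^3R)$ times over the whole time axis.

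This comparison is analytical. Our constants are large and have not been optimized, and we make no claim about savings on a finite drive cycle.

## VII. Conclusions

We have compared deterministic triggering rules for the observer of [1] with the best schedule for each trajectory. For one output, under Assumptions 1 and 2 and with a fixed slack $K\ge K_0$, the optimal ratio is of order $(M/\nu)^{1/4}\sqrt{\ln(M/\nu)}$. A sensor with a fixed number of scalar variables attains it, and falls silent whenever a finite $\nu$-accurate schedule exists. Under the conditions of Proposition 1 and Theorem 4, this property is lost if the sign of the sampling error is discarded or if several outputs are sent together.

Two cases remain open. We have no matching upper bound for $1\le K<K_0$. In addition, the signal in Theorem 3 reacts to the decisions of the sensor, so randomized rules may do better against outputs fixed in advance.

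## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Event-triggered observer design for linear systems," arXiv:2109.10576, 2021.

[2] S. Trimpe, "Event-based state estimation: An emulation-based approach," arXiv:1703.08342, 2017.

[3] M. Miskowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, vol. 6, 2006.

[4] M. Miskowicz, "Asymptotic effectiveness of the event-based sampling according to the integral criterion," *Sensors*, vol. 7, 2007.

[5] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Transactions on Automatic Control*, vol. 60, no. 7, 2015.

[6] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Decentralized event-triggered estimation of nonlinear systems," *Automatica*, vol. 160, 2024.

[7] M. Rabi, G. V. Moustakides, and J. S. Baras, "Adaptive sampling for linear state estimation," arXiv:0904.4358, 2009.

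[8] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," arXiv:2002.01581, 2020.

[9] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, no. 2, 1985.

[10] K. Yi and Q. Zhang, "Multi-dimensional online tracking," in *ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[11] M. Bienkowski and S. Schmid, "Online function tracking with generalized penalties," in *Scandinavian Symposium and Workshops on Algorithm Theory*, 2010.

[12] B. A. Moser et al., "Integrate-and-fire from a mathematical and signal processing perspective," arXiv:2501.11453, 2025.

[13] H. Usami, "The cost of missed states: Online tracking with current-observation resets," arXiv:2610.30505, 2026.

*Note on sources.* Two ingredients of (7) are classical. Multiplicative step adaptation comes from N. S. Jayant, "Adaptive delta modulation with a one-bit memory," *Bell System Technical Journal*, vol. 49, 1970. A price that is exponential in the consumed budget, like $q$, comes from B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," *IEEE Symposium on Foundations of Computer Science*, 1993.
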